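# Cutoff and the Exact Threshold for Logarithmic Mixing of Epidemics over Complex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact Markov chains of discrete-time epidemics on undirected networks with $n$ nodes, infection probability $\beta<1$ and recovery probability $0<\delta<1$. Azizan Ruhi, Ahn and Hassibi proved that these chains mix in $O(\log n)$ steps when $\beta\lambda_{\max}(A)/\delta<1$. For the SIS chain we weaken the hypothesis and sharpen the conclusion. On every graph, the mixing time equals twice the first time at which the vector of infection probabilities has Euclidean norm at most one, up to an additive error controlled by the relaxation time and $\beta\lambda_{\max}(A)$ alone. When these two quantities are bounded, there is cutoff with a bounded window. On families of graphs that contain many disjoint copies of their members, such as boxes and regular trees, we give a finite-time criterion that is necessary and sufficient for logarithmic mixing at fixed $\beta$ and $\delta$. We also determine the worst-case SIS mixing time for $\beta\lambda_{\max}(A)\le\delta$, which is of order $\sqrt n$ at equality. Finally, when the probabilities of vaccination and of immunity loss sum to at most one, we show that the SIV chains mix in $O(\log n)$ steps below the local stability threshold of the mean-field model.

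## 1 Introduction

How long an epidemic lasts on a contact network is a basic question for the spread of diseases, computer viruses and information. In the SIS (susceptible-infected-susceptible) model the exact description is a Markov chain with $2^n$ states. Adding immunity (SIRS) or vaccination (SIV) raises this number to $3^n$. All of these chains eventually lose the infection, and the mixing time measures how soon.

Azizan Ruhi, Ahn and Hassibi [1] showed that $\beta\lambda_{\max}(A)/\delta<1$ implies an $O(\log n)$ mixing time in all these models. The continuous-time SIS counterpart is due to Ganesh, Massoulié and Towsley [2]. Two matters are left open in [1]. One is the exact threshold of the chain. The other is a range of parameters in which the SIV mean-field model is locally stable but no mixing bound is given.

Later work weakened the spectral condition by tracking pairs of nodes, for a variant of the discrete-time SIS chain [3] and in continuous time [4], [5]. These conditions are sufficient, and they yield upper bounds on the extinction time. Finer information is available for special graphs in continuous time. The extinction time divided by $\log n$ converges in probability for subcritical boxes [6], and for regular trees below the local survival threshold [7]. On the subcritical complete graph its limit law is known [8]. Finite-time tests for the local survival threshold of trees appear in [9].

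To our knowledge, the following two results on general graphs are new in both discrete and continuous time. We prove them for the discrete-time SIS chain.

1. We locate the mixing time up to an additive error that depends only on the accuracy, the relaxation time and $\beta\lambda_{\max}(A)$ (Theorem 2.4). No regularity, expansion or growth assumption is made. Under the hypothesis of [1], and beyond it, the bound $O(\log n)$ becomes cutoff with an $O(1)$ window.
2. The condition of [1] is the first in a hierarchy of conditions $\|M_k\|<1$. On *replicating* families of graphs, with $\beta$ and $\delta$ fixed, the hierarchy is complete: mixing is logarithmic if and only if one of its conditions holds uniformly (Theorem 2.7).

Two further results concern the threshold itself and vaccination.

3. For fixed $\delta$ and $\beta\lambda_{\max}(A)\le\delta$, we find the largest SIS mixing time over all graphs (Theorem 2.8). The bound of [1] diverges at equality, whereas the worst case is of order $\sqrt n$.
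4. We bound the SIRS and SIV mixing times by that of an SIS chain with a smaller or equal infection probability (Theorem 3.2). This closes the SIV gap of [1] when $\gamma+\theta\le1$, where $\gamma$ and $\theta$ are the probabilities of immunity loss and vaccination.

Several ideas are borrowed. The graphical construction and duality are classical [10]. Locating cutoff by a sum of squared marginals follows Lubetzky and Sly's work on the high-temperature Ising model [11]. Operator norms of connection probabilities are used in percolation by Hutchcroft [12], and our path decomposition is in the spirit of the tree-graph bounds of Aizenman and Newman [13]. Stochastic domination through the conditional law of a hidden two-state chain was used by Broman [14]. The main new step is a reverse submultiplicative inequality whose constant can be bounded by means of the inequality itself.

Section 2 treats SIS epidemics, Section 3 treats SIRS and SIV epidemics, and Section 4 concludes. Equations defining the models are boxed. Proofs are collected in the appendix.

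## 2 SIS Epidemics

### 2.1 Model Description

#### 2.1.1 Exact Markov Chain Model

Let $G$ be an undirected graph, not necessarily connected, on a set $V$ of $n\ge2$ nodes. Let $A$ be its adjacency matrix and $\lambda=\lambda_{\max}(A)$. Throughout, $0<\delta<1$ and $0\le\beta<1$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\preceq$ for entrywise inequality. Put

$$M=(m_{ij})=(1-\delta)I_n+\beta A,\qquad \rho=\|M\|=1-\delta+\beta\lambda .$$

The state $\xi(t)\subseteq V$ is the set of infected nodes. Given the state, the nodes update independently according to

$$\boxed{\ \mathbb P\big(i\notin\xi(t+1)\mid \xi(t)=X\big)=\prod_{j\in X}(1-m_{ij})\ }\tag{2.1}$$

This is the SIS chain of [1].

It can be built from independent bonds. Declare the bond from $(j,t)$ to $(i,t+1)$ open with probability $m_{ij}$. The chain $\xi^X(t)$ started from $X$ consists of the nodes $i$ for which an open path leads from $X\times\{0\}$ to $(i,t)$. Since $M$ is symmetric, reversing time preserves the law of the bonds.

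The stationary distribution is concentrated on the empty set. The worst-case total variation distance from it, and the mixing time, are therefore

$$d(t)=\mathbb P(\xi^V(t)\ne\emptyset),\qquad t_{mix}(\epsilon)=\min\{t:d(t)\le\epsilon\}.$$

Let $Q$ be the transition matrix restricted to nonempty states, and let $r\in(0,1)$ be its spectral radius. The *relaxation time* is $\tau=1/(1-r)$. As $d(t)$ is the largest row sum of $Q^t$, Gelfand's formula gives

$$r=\lim_{t\to\infty}d(t)^{1/t},\qquad r^t\le d(t).\tag{2.2}$$

#### 2.1.2 Nonlinear and Linear Models

Let $p_i(t)=\mathbb P(i\in\xi^V(t))$ be the marginals from the all-infected state. The mean-field approximation iterates the map

$$\boxed{\ \Phi_i(x)=1-\prod_{j}(1-m_{ij}x_j)\ }\tag{2.3}$$

whose linearization at the origin is $M$. We also use the *$t$-step linear model*

$$\boxed{\ M_t(i,j)=\mathbb P\big(i\in\xi^{\{j\}}(t)\big)\ }\tag{2.4}$$

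Thus $M_0=I_n$ and $M_1=M$. Each $M_t$ is symmetric, and its $j$-th column depends only on the ball of radius $t$ around $j$. Union bounds give

$$M_{s+t}\preceq M_sM_t,\qquad p(s+t)\preceq M_s\,p(t),\qquad d(t)\le n\|M_t\|\le n\rho^t.\tag{2.5}$$

The last of these is the bound of [1]. Concatenating paths gives $M_t(i,i)^k\le M_{kt}(i,i)\le d(kt)$. Letting $k\to\infty$,

$$M_t(i,i)\le r^t.\tag{2.6}$$

### 2.2 Analysis of the Nonlinear Model

At $\rho=1$ the linear model shows no decay, but the nonlinear model does.

**Proposition 2.1.** *Suppose $\beta\lambda>0$, and let $\alpha=(1-\delta)^2\beta\lambda/(2\rho^3)$. Then $p(t+1)\preceq\Phi(p(t))$, and*

$$\|p(t)\|\le\frac{\sqrt n}{\rho^{-t}+\alpha\sum_{s<t}\rho^{-s}} .$$

A sharp bound of this kind for the average prevalence in continuous time is presented by Persoons and Van Mieghem [15], who attribute its proof to an anonymous manuscript. Here we need the Euclidean norm, because it governs the mixing time.

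### 2.3 Analysis of the Exact Markov Chain

#### 2.3.1 A Reverse Inequality

Let $e_j$ be the $j$-th unit vector, and define

$$h_t=\max_j\|M_te_j\|,\qquad \psi=\sum_{t\ge0}h_t .$$

The sum is finite because $h_t\le\sqrt n\,d(t)$, and $\psi\ge h_0=1$. The first lemma limits what the infection of one node reveals about the others.

**Lemma 2.2.** *Let $q_j=\mathbb P(j\in\xi^X(t))$, and suppose $q_i>0$. There is a vector $z$ such that*

$$\mathbb P\big(j\in\xi^X(t)\mid i\in\xi^X(t)\big)\le q_j+z_j\quad\text{for all }j.$$

*It is a convex combination of vectors of the form $\sum_{s=0}^tM_se_{j_s}$, so $\|z\|\le\psi$. If $X$ is a single node, the term $q_j$ may be omitted.*

This allows us to reverse the first inequality of (2.5), with a constant free of $n$. Define

$$u=\lceil\tau\log(2\tau)\rceil,\qquad K=2\sum_{t=0}^{u-1}\rho^t.\tag{2.7}$$

**Lemma 2.3.** *For all $s,t\ge0$ we have $M_sM_t\preceq\psi^2M_{s+t}$. Moreover, $\psi\le K$.*

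#### 2.3.2 Cutoff

We can now state the main theorem. Let

$$t_*=\min\{t:\|p(t)\|\le1\}.$$

**Theorem 2.4.** *On every graph, the following hold for all $t\ge0$ and $0<\epsilon\le1/2$.*

*(a) $r^t\le\|M_t\|\le K^2r^t$.*

*(b) $\displaystyle\left(\frac{\|p(t)\|}{\|p(t)\|+K}\right)^2\le d(2t)\le\|p(t)\|^2$.*

*(c) With $w=\lceil\tau\log(2K^3/\epsilon)\rceil$,*

$$2t_*-2w-2<t_{mix}(1-\epsilon)\le t_{mix}(\epsilon)\le2t_*+2w .$$

*(d) $\displaystyle t_{mix}(\epsilon)\le\left\lceil\frac{\log(K^2n/\epsilon)}{\log(1/r)}\right\rceil$.*

By (2.7),

$$w=O\big(\tau\log(\tau/\epsilon)+\tau^2\log(2\tau)\log\max(1,\rho)\big),$$

with an absolute constant. On the other hand $p_i(t)\ge(1-\delta)^t$, so $2t_*\ge\log n/\log\frac1{1-\delta}$. Hence, for fixed $\delta$, any sequence of graphs with $n\to\infty$ and with $\tau$ and $\rho$ bounded has cutoff at $2t_*$ with an $O(1)$ window. Since $r\le\rho$ by (a), this includes every sequence on which $\beta\lambda/\delta$ stays below a constant less than one.

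The bound (d) is attained on symmetric networks.

**Corollary 2.5.** *If $G$ is vertex-transitive and $0<\epsilon<1$, then*

$$t_{mix}(\epsilon)=\frac{\log n}{\log(1/r)}+O(1),$$

*where the error depends only on $\epsilon$ and on upper bounds for $\tau$ and $\rho$.*

#### 2.3.3 The Exact Threshold

By Theorem 2.4(a), $\|M_k\|^{1/k}$ is an upper bound on $r$ that is correct within a factor $K^{2/k}$. The choice $k=1$ is the condition of [1]. Already $k=2$ is strictly better whenever $\beta\lambda>0$.

**Proposition 2.6.** $\;r^2\le\|M_2\|\le(1-\delta+\beta\lambda)^2-(1-\delta)^2\beta^2\lambda$.

A necessary condition requires an assumption on the family of graphs, since a small persistent piece could otherwise be hidden in an arbitrarily large graph. Call a family $\mathcal G$ *replicating* if each $G\in\mathcal G$ has a constant $c_G$ with the following property. For every $N\ge1$, some member of $\mathcal G$ with at most $c_GN$ nodes contains $N$ vertex-disjoint copies of $G$ as subgraphs.

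Examples are the cubic boxes of $\mathbb Z^D$, the complete $D$-ary trees with $D\ge2$, and every family closed under disjoint unions.

**Theorem 2.7.** *Fix $\delta$ and a replicating family $\mathcal G$. For each fixed $\beta\in(0,1)$, the following are equivalent.*

*(i) There is a constant $C$ such that $t_{mix}(1/4)\le C\log n$ on all of $\mathcal G$.*

*(ii) $\sup_{\mathcal G}r<1$.*

*(iii) $\sup_{\mathcal G}\|M_k\|<1$ for some $k\ge1$.*

*When they hold, $t_{mix}(\epsilon)-2t_*$ is bounded on $\mathcal G$ for every $\epsilon\in(0,1)$. There is a number $\beta_c\in[0,1]$ such that they hold exactly when $\beta<\beta_c$. If $\Lambda=\sup_{\mathcal G}\lambda$ is positive and finite, then $\beta_c>\delta/\Lambda$.*

The equivalence of (i) and (ii) is elementary: (2.6) gives $M_t(i,j)^2\le M_{2t}(i,i)\le r^{2t}$, and so $d(t)\le n^2r^t$. The substance is that logarithmic mixing can always be certified at a finite time, and that it always comes with a bounded cutoff window.

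#### 2.3.4 The Worst Network

When $\beta$ may decrease with $n$, the relaxation time need not stay bounded as $\beta\lambda$ approaches $\delta$. The next theorem gives the best bound in terms of $n$ and $\beta\lambda$.

**Theorem 2.8.** *Fix $\delta,\epsilon\in(0,1)$. For $0\le g<\delta$, let $T(n,g)$ be the largest value of $t_{mix}(\epsilon)$ over all graphs with $n$ nodes and all $\beta$ such that $\delta-\beta\lambda=g$. Then*

$$T(n,g)=\begin{cases}\Theta(\sqrt n)&\text{if } g\le n^{-1/2},\\[4pt]\dfrac{\log(ng^2)+O(1)}{-\log(1-g)}&\text{if } g> n^{-1/2},\end{cases}$$

*with constants depending only on $\delta$ and $\epsilon$. The complete graph attains both estimates.*

The second expression has the form found in [8] for the complete graph in continuous time. The theorem shows that, to this precision, no graph is slower.

### 2.4 Generalized Contact Model

The proofs of Lemmas 2.2 and 2.3 and of Theorem 2.4 do not use the special form of $M$. They hold for the chain (2.1) with any nonzero symmetric matrix $M$ with entries in $[0,1)$, and with $\rho=\|M\|$. This allows node-dependent recovery and edge-dependent infection probabilities.

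## 3 SIRS and SIV Epidemics

### 3.1 Model Description

Each node is now susceptible (S), infected (I) or recovered (R). If node $i$ has $\nu_i$ infected neighbors, put $a_i=1-(1-\beta)^{\nu_i}$. Given the current state, the nodes update independently with probabilities

$$\boxed{\begin{aligned}
&\mathrm S\to\mathrm I:\ \sigma a_i,\qquad \mathrm S\to\mathrm S:\ (1-\theta)(1-a_i),\qquad \mathrm S\to\mathrm R\ \text{otherwise};\\
&\mathrm I\to\mathrm R:\ \delta,\qquad\ \ \mathrm I\to\mathrm I:\ 1-\delta;\\
&\mathrm R\to\mathrm S:\ \gamma,\qquad\ \mathrm R\to\mathrm R:\ 1-\gamma .
\end{aligned}}\tag{3.1}$$

The infection-dominant model of [1] has $\sigma=1$, and the vaccination-dominant model has $\sigma=1-\theta$. The SIRS model is the case $\theta=0$.

We assume $\gamma,\theta\in[0,1]$ and $0<\gamma+\theta<2$, and set

$$\mu=1-\gamma-\theta,\qquad \kappa=\frac{\gamma}{\min(1,\gamma+\theta)} .$$

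In the stationary distribution no node is infected, and the nodes are independently susceptible with probability $\gamma/(\gamma+\theta)$.

Fast mixing is proved in [1] for $\sigma\beta\lambda/\delta<1$. The mean-field model is shown there to be locally stable under the weaker condition $\sigma\frac{\gamma}{\gamma+\theta}\beta\lambda/\delta<1$.

### 3.2 Analysis of the Exact Markov Chain

Conditioning on the full state, as in [1], loses the factor $\gamma/(\gamma+\theta)$, because that state may have many susceptible nodes. We condition only on the history of the infected set $J(t)$.

**Lemma 3.1.** *Start from any deterministic state. Given $J(0),\dots,J(t)$, the states of the nodes outside $J(t)$ are independent, and each is susceptible with probability at most $\kappa+|\mu|^t$ (where $0^0=1$).*

**Theorem 3.2.** *Let $t^{SIS}_{mix}$ be the mixing time of the SIS chain on the same graph, with recovery probability $\delta$ and infection probability $\sigma\kappa\beta$. For $0<\epsilon<1$, the chain (3.1) satisfies*

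$$t_{mix}(\epsilon)\le t^{SIS}_{mix}(\epsilon/3)+2t_0,\qquad t_0=\left\lceil\frac1{1-|\mu|}\log\frac{3n}{\epsilon(1-|\mu|)}\right\rceil .$$

**Corollary 3.3.** *Fix $\delta,\gamma,\theta$ and $\epsilon$, and let $R_0=\sigma\kappa\beta\lambda/\delta$. The mixing time of (3.1) is*

*(a) $O(\log n)$ if $R_0\le1-\eta$ for a fixed $\eta>0$;*

*(b) $O(\sqrt n)$ if $R_0\le1$;*

*(c) $O(\log n)$ on a replicating family, if $\beta$ is fixed and $\sigma\kappa\beta<\beta_c$.*

For $\gamma+\theta\le1$, the inequality $R_0<1$ is exactly the local stability condition, so (a) closes the gap in both SIV models. For $\gamma+\theta>1$ we have $\kappa=\gamma$. This still improves on [1] when $\gamma<1$, but it does not reach the local stability threshold.

## 4 Summary and Conclusions

For the SIS chain on any undirected graph with bounded $\tau$ and $\rho$, the marginals determine the mixing time up to an additive constant. On replicating families with fixed parameters, logarithmic mixing holds exactly below a threshold $\beta_c$. That threshold is characterized by the matrices $M_k$, and it strictly exceeds the spectral one when $0<\Lambda<\infty$. At the spectral threshold the worst case over all graphs is of order $\sqrt n$. For $\gamma+\theta\le1$, the SIV chains obey the SIS upper bounds with the infection probability reduced by the mean-field factor, up to an additive $O(\log n)$.

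Our cutoff proof uses monotonicity and time reversal, so for SIRS and SIV we obtain upper bounds only. For $\beta\ge\beta_c$ we show that logarithmic mixing fails, without identifying the true order. Closing the SIV gap for $\gamma+\theta>1$ remains open.

## Appendix

We use Harris's inequality [16]: two increasing functions of independent bonds are nonnegatively correlated, as are two decreasing ones, while an increasing and a decreasing function are nonpositively correlated. We also use the second moment inequality $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$ for $Z\ge0$ with $\mathbb EZ>0$.

**Proof of Proposition 2.1.** Each factor $1-m_{ij}\mathbb 1_{j\in\xi^V(t)}$ is a nonnegative decreasing function of the bonds. By Harris's inequality,

$$1-p_i(t+1)=\mathbb E\prod_j\big(1-m_{ij}\mathbb 1_{j\in\xi^V(t)}\big)\ge\prod_j(1-m_{ij}p_j(t)).$$

This is the first claim.

Write $c=1-\delta$ and $b=\beta\lambda$. For $x\in[0,1]^n$ put $y=\beta Ax$, so that $\|y\|\le b\|x\|$. Then $0\le\Phi_i(x)\le cx_i+(1-cx_i)y_i$. Also,

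$$2x_i(1-cx_i)y_i\le bx_i^2(1-cx_i)^2+y_i^2/b\le bx_i^2-bcx_i^3+y_i^2/b .$$

Squaring the bound on $\Phi_i$ and summing over $i$ gives

$$\|\Phi(x)\|^2\le(c^2+cb)\|x\|^2+(c/b+1)\|y\|^2-c^2b\sum_ix_i^3\le\rho^2\|x\|^2-c^2b\sum_ix_i^3 .$$

Let $v_t=\|p(t)\|/\sqrt n>0$. The power mean inequality gives $\sum_ip_i(t)^3\ge nv_t^3$, so

$$v_{t+1}^2\le\rho^2v_t^2\,(1-c^2bv_t/\rho^2).$$

Since $(1-x)^{-1/2}\ge1+x/2$ on $[0,1)$, we obtain $1/v_{t+1}\ge1/(\rho v_t)+\alpha$. Iterating from $v_0=1$ finishes the proof. ∎

**Proof of Lemma 2.2.** Fix an order on the finitely many paths $\omega=(\omega_0,\dots,\omega_t)$ from $X\times\{0\}$ to $(i,t)$. On the event $i\in\xi^X(t)$, let $\Gamma$ be the first open one. Consider a path $\omega$ with $\mathbb P(\Gamma=\omega)>0$.

The event $\Gamma=\omega$ says that $\omega$ is open and that no earlier path is open. The second requirement is decreasing. Given that $\omega$ is open, the other bonds remain independent, so Harris's inequality yields

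$$\mathbb P(j\in\xi^X(t)\mid\Gamma=\omega)\le\mathbb P(j\in\xi^X(t)\mid\omega\text{ open}).$$

An open path from $X\times\{0\}$ to $(j,t)$ either shares no space-time site with $\omega$, or has a last shared site $(\omega_s,s)$. In the first case it uses no bond of $\omega$. In the second case its portion after time $s$ uses no bond of $\omega$. The bonds outside $\omega$ have their original law, so the right side is at most

$$q_j+\sum_{s=0}^tM_{t-s}(j,\omega_s).$$

If $X$ is a single node, the first case cannot occur, and $q_j$ is not needed. Now average over $\Gamma$, taking

$$z=\mathbb E\Big[\sum_{s=0}^tM_{t-s}e_{\Gamma_s}\ \Big|\ i\in\xi^X(t)\Big].\qquad∎$$

**Proof of Lemma 2.3.** Fix nodes $x$ and $y$. Let $U=\xi^{\{x\}}(t)$, and let $U'$ be the set of nodes $i$ with an open path from $(i,t)$ to $(y,t+s)$. These sets are independent. By time reversal, $U'$ has the law of $\xi^{\{y\}}(s)$. For $Z=|U\cap U'|$,

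$$\mathbb P(Z>0)=M_{s+t}(y,x),\qquad\mathbb EZ=(M_sM_t)(y,x).$$

Summing over those $i$ that lie in $U\cap U'$ with positive probability,

$$\mathbb EZ^2=\sum_i\mathbb P(i\in U)\,\mathbb P(i\in U')\sum_j\mathbb P(j\in U\mid i\in U)\,\mathbb P(j\in U'\mid i\in U').$$

By the single-node case of Lemma 2.2 and the Cauchy–Schwarz inequality, the inner sum is at most $\psi^2$. Thus $\mathbb EZ^2\le\psi^2\mathbb EZ$. The second moment inequality gives $\mathbb EZ\le\psi^2\,\mathbb P(Z>0)$, which is the first claim.

Apply it on the diagonal with $s=t$, and use (2.6):

$$\|M_te_j\|^2=(M_tM_t)(j,j)\le\psi^2M_{2t}(j,j)\le\psi^2r^{2t}.$$

Hence $h_t\le\psi r^t$. We also have $h_t\le\rho^t$ by (2.5). Use the latter bound for $t<u$ and the former for $t\ge u$. Since $r^u\le e^{-u/\tau}\le1/(2\tau)$,

$$\psi\le\sum_{t<u}\rho^t+\psi\,\tau r^u\le\frac K2+\frac\psi2 .$$

As $\psi$ is finite, $\psi\le K$. ∎

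**Proof of Theorem 2.4.** (a) The case $t=0$ is clear, so let $t\ge1$. By (2.2) and (2.5), $r^{kt}\le d(kt)\le n\|M_t\|^k$. Taking $k$-th roots and letting $k\to\infty$ gives the lower bound.

The operator norm is monotone on nonnegative matrices, and $M_t$ is symmetric. Lemma 2.3 therefore gives $\|M_t\|^2=\|M_t^2\|\le K^2\|M_{2t}\|$. Iterating,

$$\left(\frac{\|M_t\|}{K^2}\right)^{2^k}\le\frac{\|M_{2^kt}\|}{K^2}\le n\,d(2^kt),$$

where the last step holds because every entry of $M_s$ is at most $d(s)$. Taking $2^k$-th roots and using (2.2) gives $\|M_t\|\le K^2r^t$.

(b) Let $U=\xi^V(t)$, and let $U'$ be the set of nodes $i$ with an open path from $(i,t)$ to $V\times\{2t\}$. These sets are independent and have the same law. Write $p=p(t)$ and $Z=|U\cap U'|$. Then $d(2t)=\mathbb P(Z>0)$ and $\mathbb EZ=\|p\|^2$, which proves the upper bound. By Lemmas 2.2 and 2.3,

$$\mathbb EZ^2=\sum_{i:\,p_i>0}p_i^2\sum_j\mathbb P(j\in U\mid i\in U)^2\le\|p\|^2(\|p\|+K)^2 .$$

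The second moment inequality proves the lower bound.

(c) The choice of $w$ ensures $K^3r^w\le\epsilon/2$. By (2.5) and (a),

$$\|p(t+w)\|\le K^2r^w\|p(t)\|\quad\text{for all }t.\tag{A.1}$$

Taking $t=t_*$ and using (b) gives $d(2t_*+2w)\le\epsilon^2/4\le\epsilon$.

For the other side, put $t=t_*-w-1$. If $t<0$, there is nothing to prove. Otherwise $\|p(t+w)\|>1$, and (A.1) gives $K/\|p(t)\|<K^3r^w\le\epsilon/2$. By (b),

$$d(2t)>(1+\epsilon/2)^{-2}\ge1-\epsilon .$$

Since $d$ is nonincreasing, $t_{mix}(1-\epsilon)>2t$.

(d) By (2.5) and (a), $d(t)\le K^2nr^t$. ∎

**Proof of Corollary 2.5.** By transitivity, all column sums of the symmetric nonnegative matrix $M_s$ are equal, and hence equal to $\|M_s\|$. Let $Z=|\xi^{\{i\}}(t)|$. Then $\mathbb EZ=\|M_t\|$, and time reversal gives $p_i(t)=\mathbb P(Z>0)$.

The entries of the vector $z$ in Lemma 2.2 sum to at most $\sum_s\|M_s\|\le K^2\tau$. Therefore $\mathbb EZ^2\le K^2\tau\,\mathbb EZ$. The first and second moment inequalities, with Theorem 2.4(a), give

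$$\frac{\sqrt n\,r^t}{K^2\tau}\le\|p(t)\|\le K^2\sqrt n\,r^t .$$

Since $1/\log(1/r)\le\tau$, the time $t_*$ differs from $\log n/(2\log(1/r))$ by at most $1+\tau\log(K^2\tau)$. Theorem 2.4(c) completes the proof. ∎

**Proof of Proposition 2.6.** Write $c=1-\delta$. The entry $M_2(i,j)$ is the probability of a union of independent events, indexed by the middle node $l$, with probabilities $m_{il}m_{lj}$. If $i$ and $j$ are adjacent, the events for $l=i$ and $l=j$ each have probability $c\beta$, so their union has probability $2c\beta-c^2\beta^2$. A union bound on the remaining events gives

$$M_2\preceq c^2I_n+(2c\beta-c^2\beta^2)A+\beta^2A^2 .$$

The right side has nonnegative coefficients, and its norm is $(c+\beta\lambda)^2-c^2\beta^2\lambda$. The bound $r^2\le\|M_2\|$ is part of Theorem 2.4(a). ∎

**Proof of Theorem 2.7.** *(i) implies (ii).* Let $G\in\mathcal G$ have spectral parameter $r$. Let $H\in\mathcal G$ contain $N$ disjoint copies of $G$ and have at most $c_GN$ nodes. The epidemics confined to these copies are independent, so (2.2) gives

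$$1-d_H(t)\le(1-r^t)^N\le e^{-Nr^t}.$$

Thus $d_H(t)\le1/4$ forces $Nr^t\le1$. It follows that $\log N/\log(1/r)\le C\log(c_GN)$. Letting $N\to\infty$ gives $r\le e^{-1/C}$.

*(ii) implies (i), (iii) and the bounded window.* For a node $i$ of degree $D$, (2.6) gives

$$1-(1-\beta^2)^D\le M_2(i,i)\le r^2 .$$

Under (ii) the degrees are therefore bounded on $\mathcal G$. So are $\rho$, $\tau$ and $K$. Parts (d), (a) and (c) of Theorem 2.4 give the three conclusions, in that order.

*(iii) implies (ii).* This follows from $r^k\le\|M_k\|$.

*The threshold.* Let $0<\beta<\beta'<1$. The bonds for $\beta$ can be obtained from those for $\beta'$ by keeping each open bond between distinct nodes with probability $\beta/\beta'$. If an open path of length $t$ exists, the first one in a fixed order is kept with probability at least $(\beta/\beta')^t$. Hence $(\beta/\beta')^td_{\beta'}(t)\le d_\beta(t)\le d_{\beta'}(t)$, and

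$$r(\beta)\le r(\beta')\le(\beta'/\beta)\,r(\beta).$$

So the set of $\beta\in(0,1)$ satisfying (ii) is open and closed downward. It is therefore of the form $(0,\beta_c)$.

Finally, if $0<\Lambda<\infty$, then $\Lambda\ge1$, and $\beta=\delta/\Lambda$ lies in $(0,1)$. The bound in Proposition 2.6 increases with $\lambda$. At this $\beta$ it gives $\sup_{\mathcal G}r^2\le1-(1-\delta)^2\beta^2\Lambda<1$. Hence $\delta/\Lambda<\beta_c$. ∎

**Proof of Theorem 2.8.** Here $\rho=1-g\in(1-\delta,1]$. Since $\log(1/\rho)\le\log\frac1{1-\delta}$, rounding to integer times is absorbed in the $O(1)$ term.

*Upper bounds.* If $g>\delta/2$, both bounds follow from $d(t)\le n\rho^t$. Suppose $g\le\delta/2$. Then $\alpha\ge\alpha_0:=(1-\delta)^2\delta/4$. By Proposition 2.1 and Theorem 2.4(b),

$$d(2t)\le n\Big(\alpha_0\sum_{s<t}\rho^{-s}\Big)^{-2}.$$

The sum is at least $t$, so $t_{mix}(\epsilon)=O(\sqrt n)$. For $g>0$ the sum equals $\rho(\rho^{-t}-1)/g$. Hence $d(2t)\le\epsilon$ as soon as

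$$\rho^{-t}\ge1+\frac{g\sqrt{n/\epsilon}}{\alpha_0\rho}.$$

When $g\sqrt n>1$, the right side is $O(g\sqrt n)$, which gives the second bound.

*Lower bounds.* Take the complete graph with $\beta=(\delta-g)/(n-1)$. Start with $k$ infected nodes, and let $Y_s$ be the number infected at time $s$.

The columns of $M$ sum to $\rho$. The off-diagonal entries of $M^2$ are all equal, so each is at most $\rho^2/(n-1)$. The union bound, Bonferroni's inequality and the conditional independence of the nodes give

$$\rho Y_s-\frac{\rho Y_s^2}{n}\le\mathbb E[Y_{s+1}\mid Y_s]\le\rho Y_s,\qquad\mathbb E[Y_{s+1}^2\mid Y_s]\le\rho^2Y_s^2+\rho Y_s .$$

Fix $t\ge1$ and put $L=\sum_{s<t}\rho^s$. By induction, $\mathbb EY_s\le k\rho^s$ and $\mathbb EY_s^2\le k^2\rho^{2s}+k\rho^sL$ for $s\le t$. Consequently,

$$\rho^{-t}\,\mathbb EY_t\ge k-\frac1n\sum_{s<t}\rho^{-s}\,\mathbb EY_s^2\ge k\Big(1-\frac{L(k+t)}n\Big).$$

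Choose $\zeta\in(0,1/4)$ with $(1-4\zeta)^2/(1+\zeta)>\epsilon$, and suppose that

$$L^2\rho^{-t}\le\zeta^2n.\tag{A.2}$$

Take $k=\lceil L\rho^{-t}/\zeta\rceil$. Since $L\rho^{-t}\ge t\ge1$, we have $t\le k\le2L\rho^{-t}/\zeta\le2\zeta n/L$. In particular $k\le n$ and $L(k+t)\le4\zeta n$. Also $L\le\zeta k\rho^t$. The second moment inequality now gives

$$d(t)\ge\mathbb P(Y_t>0)\ge\frac{(1-4\zeta)^2}{1+\zeta}>\epsilon .$$

So $t_{mix}(\epsilon)>t$ for every $t\ge1$ satisfying (A.2). Also $t_{mix}(\epsilon)\ge1$.

If $g>n^{-1/2}$, then $L\le1/g$, and (A.2) holds whenever $\rho^{-t}\le\zeta^2ng^2$. If $g\le n^{-1/2}$ and $t\le\sqrt n$, then $L\le t$ and $\rho^{-t}\le e^{1/(1-\delta)}$. In this case (A.2) holds for all $t$ up to a constant multiple of $\sqrt n$. These are the two lower bounds. ∎

**Proof of Lemma 3.1.** We use induction on $t$. The case $t=0$ is clear.

Given $J(0),\dots,J(t)$, the numbers $a_i$ are known. Each node then moves using only its own state and its own randomness, so the states at time $t+1$ are conditionally independent. Revealing $J(t+1)$ imposes a separate condition on each node, which preserves independence.

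A node in $J(t)\setminus J(t+1)$ is recovered, so it satisfies the bound. Consider a node outside $J(t)\cup J(t+1)$. Let $a=a_i<1$, and let $s$ and $s'$ be its conditional probabilities of being susceptible at times $t$ and $t+1$. By Bayes' rule,

$$s'=\frac{(1-\theta)(1-a)s+\gamma(1-s)}{1-\sigma as}.$$

Define $f(x)=(1-\theta)x+\gamma(1-x)=\gamma+\mu x$.

- If $\sigma=1$, then $s'=f(\tilde s)$ with $\tilde s=(1-a)s/(1-as)\in[0,s]$.
- If $\sigma=1-\theta$, then $s'=(f(s)-y)/(1-y)$ with $y=\sigma as$. Since $f(s)\le1$, this is at most $f(s)$.

In both cases $s'\le\max_{[0,s]}f$. If $\mu<0$, this maximum is $\gamma=\kappa$. If $\mu\ge0$, then $\kappa=\gamma+\mu\kappa$, and

$$s'\le\gamma+\mu(\kappa+\mu^t)=\kappa+\mu^{t+1}.\qquad∎$$

**Proof of Theorem 3.2.** Fix the initial state and put $\beta'=\sigma\kappa\beta$. By Lemma 3.1, given $J(0),\dots,J(t)$, the events $i\in J(t+1)$ are independent. Call their conditional probabilities $q_i(t)$.

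If $i\in J(t)$, then $q_i(t)=1-\delta$. Otherwise,

$$q_i(t)\le\sigma\kappa\big(1-(1-\beta)^{\nu_i}\big)+|\mu|^t\le1-(1-\beta')^{\nu_i}+|\mu|^t .$$

The last step holds because $x\mapsto1-(1-x\beta)^{\nu_i}$ is concave on $[0,1]$ and vanishes at $0$.

Run an SIS chain $\xi$ with infection probability $\beta'$, started from $V$ at time $t_0$. Let $q_i'(t)$ be its conditional probability of infecting $i$ at time $t+1$. Generate both processes from common independent uniform variables $U_{i,t}$, placing $i$ in $J(t+1)$ if $U_{i,t}\le q_i(t)$ and in $\xi(t+1)$ if $U_{i,t}\le q'_i(t)$.

Whenever $J(t)\subseteq\xi(t)$, we have $q_i(t)\le q_i'(t)+|\mu|^t$ for every $i$. The probability that the inclusion ever fails after time $t_0$ is therefore at most

$$\sum_{t\ge t_0}n|\mu|^t=\frac{n|\mu|^{t_0}}{1-|\mu|}\le\frac\epsilon3 .$$

So the infected set is empty at time $t_0+t^{SIS}_{mix}(\epsilon/3)$, except with probability at most $2\epsilon/3$.

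From an infection-free state the nodes are independent two-state chains with second eigenvalue $\mu$. After $t_0$ further steps their joint law is within $n|\mu|^{t_0}\le\epsilon/3$ of stationarity in total variation. Adding the errors proves the theorem. ∎

**Proof of Corollary 3.3.** In Theorem 3.2 we have $t_0=O(\log n)$. Bound the SIS term by (2.5) for (a), by Theorem 2.8 for (b), and by Theorems 2.7 and 2.4(d) for (c). If $\sigma\kappa\beta\lambda=0$, part (a) applies directly. ∎
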